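# Winning Lottery Tickets in Discretized Neural Networks Are Hard to Find, Even Approximately

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum and quantum-inspired algorithms based on the ridgelet transform select sparse subnetworks, or winning tickets, from a shallow network over $\mathbb Z_P^D$. Each node can be sampled in polynomial time, but this does not determine how many nodes are needed when a very small ticket exists. We answer this question in the worst case, for every fixed prime $P$ and every admissible activation. Suppose that four nodes fit $M$ data points exactly; for the discrete ReLU, suppose that two do. We prove that it is NP-hard, under randomized reductions, to find $M^{1-\epsilon}$ nodes that remove even an $\epsilon$ fraction of the risk of the best constant predictor. The exponent is optimal, since $M$ nodes can always be found efficiently. Under the exponential time hypothesis, classical or quantum as appropriate, learning these targets with one hidden layer of any width takes time $2^{D^{\Omega(1)}}$. With two hidden layers they are learnable in classical polynomial time. The proofs rest on a new hardness theorem for MinRank. Over every fixed prime field, it is NP-hard under randomized reductions to distinguish a space of $n\times n$ matrices containing a rank-one matrix from one whose nonzero elements all have rank at least $n^{c}$, for some $c>0$.

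## 1 Introduction

The lottery ticket hypothesis proposes that a large neural network contains a small subnetwork that can be trained to comparable accuracy [3]. To benefit from such a subnetwork, one needs to locate it without first training the large network.

Yamasaki, Subramanian, Hayakawa and Sonoda [2] formulated this task for a discretized shallow network with one hidden node for each $(\boldsymbol a,b)\in\mathbb Z_P^D\times\mathbb Z_P$. Their quantum algorithm samples nodes according to regularized ridgelet coefficients and then fits the output weights. Isogai, Yamasaki, Sonoda and Murao [1] showed that a classical computer can sample from the same distribution in polynomial time when the problem parameters are polynomially bounded.

These results control the cost of one node. The bound in [2] on the number of nodes assumes that the sorted coefficients of the ridge-regression solution decay quickly. The lottery ticket hypothesis makes a different promise, namely that a small subnetwork exists. We ask how small a ticket an efficient algorithm can find from that promise alone.

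### 1.1 Problem

Any $M$ labelled points can be interpolated efficiently with $M$ nodes. The question is whether a ticket of constant size helps an algorithm to do substantially better.

Several kinds of hardness are known in related settings. Training a fixed small network with real weights is NP-hard [4, 5], as is learning an intersection of two halfspaces with constantly many halfspaces [6]. Over a finite field, finding one linear form that fits noisy labels is NP-hard [7]. Our labels are noiseless, and the algorithm may use almost as many nodes as there are data points, with unbounded output weights. Cryptographic lower bounds such as [8] exclude every efficient predictor. They cannot apply here, because our targets turn out to be learnable by deeper networks.

Our route is through homogeneous MinRank, the problem of finding a nonzero matrix of small rank in a given linear space. A gap between rank one and rank $K$ produces data whose correlation with every node is $2^{-\Omega(K)}$. To reach width $M^{1-\epsilon}$ by this route, $K$ must exceed every constant multiple of the logarithm of the instance size.

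Guruswami, Ren and Tang [9] obtain gap $K$ from formulas of size $n$ with instances of size $n^{O(\log K)}$ in characteristic two, and $n^{O(K)}$ over other fixed finite fields. Hair and Sahai [10], motivated by cryptography in prime-order groups, reduce the size of this moment-matrix construction. To our knowledge, the largest gap previously reached in polynomial time is logarithmic.

### 1.2 Main Contributions

Table 1 collects the consequences for networks. Throughout, the prime $P$ is fixed.

**Optimal hardness of finding a ticket.** Given data fitted exactly by $k\le4$ nodes, it is NP-hard under randomized reductions to improve noticeably on a constant predictor with $M^{1-\epsilon}$ nodes (Theorem 1 and Corollary 2). For the ReLU used in [1], we can take $k=2$, and this is the smallest possible value in Theorem 1.

**A computational benefit of depth.** Under the exponential time hypothesis, learning these targets with shallow networks takes time $2^{D^{\Omega(1)}}$. Under its quantum version, the same holds for quantum learners with quantum examples. A second hidden layer makes the task polynomial (Theorem 3). In approximation-theoretic depth separations such as [11], the shallow network cannot represent the target. Here it represents the target with at most four nodes.

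**A polynomial gap for MinRank.** We prove that rank one versus rank $n^{\Omega(1)}$ is NP-hard under randomized polynomial-time reductions (Theorem 4). The proof is algebraic and does not use the PCP theorem.

*Table 1. Fitting labels generated by $k\le 4$ hidden nodes, for fixed $P$.*

| Hidden layers | Nodes allowed | Goal | Complexity |
|---|---|---|---|
| One | $M$ | zero empirical risk | polynomial |
| One | $M^{1-\epsilon}$ | empirical risk at most $1-\epsilon$ times the variance | NP-hard (randomized reductions) |
| One | any number | population risk at most half the variance | $2^{D^{\Omega(1)}}$ (exponential time hypothesis) |
| Two | $O(D^{k(P-1)})$ | zero empirical risk | polynomial |

**Implications.** Unless $\mathsf{NP}\subseteq\mathsf{BQP}$, no efficient sampler or other selection rule can turn the existence of a small ticket into a worst-case guarantee of width $M^{1-\epsilon}$. Some further assumption on the data, such as the decay condition of [2], is necessary.

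## 2 Settings

### 2.1 Discretized Networks

Write $\mathbb F=\mathbb Z_P$. As in [1, 2], an admissible activation is a function $g:\mathbb F\to\mathbb R$ with $\sum_s g(s)=0$ and $\sum_s g(s)^2=1$. Constants may depend on $P$ and $g$. For odd $P$, the discrete ReLU is obtained by centering and normalizing the function that equals $s$ on $\{0,\dots,(P-1)/2\}$ and zero elsewhere.

A *network of width $N$* is a function
$$h(\boldsymbol x)=\sum_{j=1}^N w_j\,g(\boldsymbol a_j^\top\boldsymbol x-b_j),\qquad \boldsymbol a_j\in\mathbb F^D,\quad b_j\in\mathbb F,\quad w_j\in\mathbb R .$$
The factor $P^{-D/2}$ of [1] is absorbed into the weights. Our lower bounds hold for the larger class of *ridge sums with $N$ terms*, which are the functions $\sum_{j\le N}\varphi_j(\boldsymbol a_j^\top\boldsymbol x)$ with arbitrary $\varphi_j:\mathbb F\to\mathbb R$.

By the ridgelet reconstruction formula [2], the nodes in dimension $k$ span all real functions on $\mathbb F^k$. Hence every function of $k$ linear forms is a network of width at most $P^k$.

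A *two-hidden-layer network* is a function $\sum_j w_j\,g(H_j(\boldsymbol x)\bmod P)$, where each $H_j$ is an integer-valued network as above. Its size is the total number of nodes.

### 2.2 Risk and Tickets

For data $(\boldsymbol x_m,y_m)_{m\in[M]}$, the empirical risk is
$$J(h)=\frac1M\sum_{m=1}^M\bigl(y_m-h(\boldsymbol x_m)\bigr)^2 .$$
The best constant predictor has risk equal to the variance of the labels. A ticket is a list of hidden nodes, whose output weights may be chosen freely.

Width $M$ is easy to attain. Suppose that the inputs are distinct, fix $\boldsymbol r\in\mathbb R^M\setminus\{0\}$, and put $Z=\sum_m r_m\,g(\boldsymbol a^\top\boldsymbol x_m-b)$ for a uniform node $(\boldsymbol a,b)$. Pairwise independence gives $\mathbb EZ^2=\|\boldsymbol r\|_2^2/P$, while $Z^2\le M\|\boldsymbol r\|_2^2$ always. A uniform node therefore leaves any proper subspace of $\mathbb R^M$ with probability at least $1/(PM)$. Keeping the nodes that increase the rank yields an interpolating ticket after at most $PM^2$ draws in expectation.

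## 3 Hardness of Finding Winning Tickets

We state the results for networks first. We then state the rank theorem behind them and explain its proof.

### 3.1 Hardness of approximating the smallest ticket

**Theorem 1 (Constant width versus nearly $M/D$).** *Fix a prime $P$ and an admissible $g$. There are an integer $k\le4$, labels $y^{(0)}\ne y^{(1)}$ and constants $c_0,C_0>0$ with the following property. For every integer $C\ge2$, a randomized polynomial-time reduction maps a 3SAT formula to $M=2D^C$ points of $\mathbb F^D$, half with each label. Write $V=(y^{(1)}-y^{(0)})^2/4$ for the variance of the labels.*

1. *If the formula is satisfiable, some network of width $k$ has $J(h)=0$.*
2. *Otherwise, with probability $1-o(1)$, every ridge sum with $1\le N\le c_0M/(D\log^2M)$ terms satisfies*
$$J(h)\ge\Bigl(1-C_0\frac{ND}{M}\Bigr)V .$$

*One can take $k=3$ if $P$ is odd, $k=2$ for the discrete ReLU, and $k=1$ if $g$ has two values that are each attained at least twice.*

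**Corollary 2.** *Fix $\epsilon\in(0,1)$, and let $P,g,k$ be as in Theorem 1. Suppose that a bounded-error polynomial-time algorithm, given data fitted exactly by $k$ nodes, finds at most $M^{1-\epsilon}$ nodes supporting a network whose risk is at most $1-\epsilon$ times the label variance. Then $\mathsf{NP}\subseteq\mathsf{BPP}$ if the algorithm is classical, and $\mathsf{NP}\subseteq\mathsf{BQP}$ if it is quantum.*

Both are proved in Appendix E.

Two ReLU nodes cannot be replaced by one in Theorem 1, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. If one ReLU node produces two labels, then one of them is attained exactly on a hyperplane. The affine span of that label class contains no input of the other class. Choose $r$ independent uniform affine forms vanishing on this span, and predict according to whether they all vanish. This network has width at most $P^r$ and expected risk $2VP^{-r}$.

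### 3.2 One hidden layer versus two

Now let the learner draw examples from an unknown distribution $p$ with two labels. A quantum learner may also receive copies of $\sum_{\boldsymbol x,\ell}\sqrt{p(\boldsymbol x,y^{(\ell)})}\,|\boldsymbol x,\ell\rangle$.

**Theorem 3 (Computational depth separation).** *Let $P,g,k,y^{(0)},y^{(1)},V$ be as in Theorem 1.*

1. *There is $c>0$ for which the following holds. Suppose that a learner runs in time $2^{D^c}$. Suppose also that, on every distribution whose labels $y^{(0)},y^{(1)}$ are equally likely and are computed by a width-$k$ network, it outputs with probability at least $2/3$ a one-hidden-layer network of population risk at most $V/2$. Then 3SAT on formulas of size $n$ has a bounded-error algorithm with running time $2^{O(\sqrt n)}$. This algorithm is classical or quantum according as the learner is.*
2. *Given any data fitted exactly by a width-$k$ network $f$, a classical polynomial-time algorithm finds an interpolating two-hidden-layer network of size $O(D^{k(P-1)})$. With $O(D^{k(P-1)}/\eta)$ independent examples from any distribution, its population risk is $O(\eta\|f\|_\infty^2)$ with probability at least $2/3$.*

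The conclusion of part 1 contradicts the corresponding exponential time hypothesis. Part 2 is an application of linearization, in the tradition of Pitt and Valiant [12] and Arora and Ge [13]. See Appendix F for the proof.

### 3.3 A polynomial gap for MinRank

**Theorem 4 (Rank one versus polynomial rank).** *Fix a prime $P$. Given a 3SAT formula of size $n$ and an integer $K\ge1$, a randomized algorithm running in time $\operatorname{poly}(n,K)$ outputs a basis of a space $\mathcal M$ of square matrices over $\mathbb F$ such that:*

1. *If the formula is satisfiable, $\mathcal M$ always contains a matrix $\boldsymbol p\boldsymbol q^\top$ with $p_1=q_1=1$.*
2. *Otherwise, with probability at least $1-2^{-n}$, every nonzero matrix in $\mathcal M$ has rank greater than $K$.*

Taking $K=n$ makes the gap a fixed power of the matrix size. The proof is in Appendices B and C.

### 3.4 Main Idea of the Reduction

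**Decoding a low-rank solution.** We encode an entire assignment as one element $\zeta$ of a large extension field, a device familiar from the work of Kipnis and Shamir [14]. The matrix records the powers of $\zeta$, multiplied by quadratic monomials in the assignment. Low rank forces these moments to obey a short recurrence. The Frobenius identity is linear over $\mathbb F$, and it forces the coefficient attached to each root of the recurrence to lie in $\mathbb F$. This is the mechanism of Peterson's decoder for BCH codes [15]. (As we recall it, a 2026 OpenAI hardness proof for the closest vector problem also uses power sums and Hankel matrices. We use no result from it.) One root then yields a satisfying assignment, provided that the top-left entry of the matrix is nonzero.

**Removing the condition on the top-left entry.** A ticket may contain any nodes, so we must control every nonzero matrix. We multiply the intended solution by monomials in $t$ random linear forms on the row side, and in $t$ others on the column side. Weighted moment matrices also appear in [9, 10]. In our construction, a low-rank solution that escapes the first step gives a matrix orthogonal to all $2t$ forms. A counting argument in the style of Heintz and Schnorr [16] lets us treat the forms as indeterminates. We then substitute a system of $2^t$ pairs, as in the linear-algebraic proof of the Bollobás two-families theorem [17], and obtain a nonsingular diagonal matrix. Thus $O(\log K)$ forms suffice to force rank above $K$.

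**From rank to width.** A bilinear form of high rank is almost unbiased, whereas one of rank one depends on only two linear forms. We use this to generate inputs that either lie in prescribed level sets of a tiny network or have exponentially small Fourier coefficients. In the latter case, a restricted isometry theorem excludes cancellations between large output weights.

## 4 Conclusion and Discussion

For a fixed prime $P$, the smallest ticket in the discretized shallow network is NP-hard to approximate within $M^{1-\epsilon}$ under randomized reductions. This holds even when the ticket has at most four nodes and makes no error. A second hidden layer removes the difficulty. Positive results for ridgelet sampling must therefore use more about the data than the existence of a small ticket, and it would be useful to identify the weakest sufficient condition. It also remains open whether Theorem 4 can be derandomized, and whether it extends to exponentially large primes.

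## A Preliminaries

Put $\mathrm e(s)=\exp(2\pi\mathrm is/P)$ and $\chi_{\boldsymbol\xi}(\boldsymbol x)=\mathrm e(\boldsymbol\xi^\top\boldsymbol x)$. A distribution on $\mathbb F^D$ is *$\delta$-biased* if $|\mathbb E\chi_{\boldsymbol\xi}|\le\delta$ for every $\boldsymbol\xi\ne0$. The frequencies of a ridge sum are multiples of its directions $\boldsymbol a_j$. With $N\ge1$ terms there are at most $PN$ such multiples, including zero.

For matrices, let $\langle A,Y\rangle=\sum_{i,j}A_{ij}Y_{ij}$, and let $A^{(P)}$ be the entrywise $P$-th power of $A$. For fixed $P$, the field $\mathbb F_{P^s}$ can be constructed deterministically in time $\operatorname{poly}(s)$ [18]. We always choose its basis over $\mathbb F$ to begin with $1$. The map $z\mapsto z^P$ is $\mathbb F$-linear, and its fixed field is $\mathbb F$.

We use the lower estimate in the following result.

**Lemma 5 (Haviv and Regev [19, Theorem 3.1]).** *Let $Q$ be sufficiently large, let $\Psi\in\mathbb C^{Q\times Q}$ have entries of modulus at most one, and let $\epsilon_0,\eta>0$ be sufficiently small. For some $M_0=O(\epsilon_0^{-3}\eta^{-1}\log Q\log^2(1/\eta))$, independent uniform rows $j_1,\dots,j_{M_0}$ satisfy*
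$$\frac1{M_0}\sum_{i=1}^{M_0}|(\Psi\boldsymbol c)_{j_i}|^2\ \ge\ \frac{1-\epsilon_0}{Q}\|\Psi\boldsymbol c\|_2^2-\eta\|\boldsymbol c\|_1^2\qquad\text{for all }\boldsymbol c\in\mathbb C^Q,$$
*with probability $1-2^{-\Omega(\epsilon_0^{-2}\log Q\log(1/\eta))}$.*

## B Key technical lemmas

### B.1 Matrices with a nonzero top-left entry

**Lemma 6 (Affine rank gap).** *Given a 3SAT formula of size $n$ and $K\ge1$, one can construct in deterministic time $\operatorname{poly}(n,K)$ a space $\mathcal L$ of matrices over $\mathbb F$ with the following properties. If the formula is satisfiable, $\mathcal L$ contains a rank-one matrix $Y$ with $Y_{11}=1$. Otherwise, every $Y\in\mathcal L$ with $Y_{11}\ne0$ has rank greater than $K$.*

*Proof.* Express the formula as equations $h(\boldsymbol z)=0$ of degree at most two in $r=O(n)$ variables over $\mathbb F$. To do so, use $z_i^2=z_i$ for the Boolean variables and one auxiliary product variable for each clause. Let $\theta_1=1,\theta_2,\dots,\theta_r$ be a basis of $\mathbb K=\mathbb F_{P^r}$, and put $S=P^2K^2$.

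*Construction.* The rows of $Y$ are indexed by $(i,a)$ with $0\le i\le K$ and $a\in[r]$. The columns are indexed by $(j,\xi,b)$, where $0\le j\le S$, $b\in[r]$, and $\xi$ is a formal monomial of degree at most two in $\boldsymbol z$. The first row is $(0,1)$ and the first column is $(0,1,1)$. Define a matrix over $\mathbb K$ by
$$H_{i,(j,\xi)}=\sum_{a,b}\theta_a\theta_b\,Y_{(i,a),(j,\xi,b)} .$$
We require this entry to depend only on $i+j$ and $\xi$. Denote it by $\mu_{i+j}(\xi)$, and extend each $\mu_j$ linearly over $\mathbb F$ to all polynomials of degree at most two. We also require $\mu_0(1)=Y_{11}$. Finally, whenever the subscripts lie in $\{0,\dots,K+S\}$, we require
$$\mu_j(h)=0\quad\text{for each equation }h,\tag{1}$$
$$\mu_{j+1}(\xi)=\sum_a\theta_a\,\mu_j(z_a\xi)\quad\text{for }\deg\xi\le1,\tag{2}$$
$$\mu_{Pj}(\xi)=\mu_j(\xi)^P\quad\text{for }\deg\xi\le2.\tag{3}$$
It suffices to impose (2) and (3) on monomials. All these conditions are $\mathbb F$-linear in $Y$, and they define $\mathcal L$.

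*Completeness.* Given a solution $\boldsymbol z\in\mathbb F^r$, put $\zeta=\sum_a\theta_az_a$, with $\zeta^0=1$. Let $Y_{(i,a),(j,\xi,b)}$ be the $a$-th coordinate of $\zeta^i$ times the $b$-th coordinate of $\xi(\boldsymbol z)\zeta^j$. Then $Y$ has rank one, $Y_{11}=1$, and $\mu_j(\xi)=\xi(\boldsymbol z)\zeta^j$. All the conditions hold.

*Soundness.* Let $Y\in\mathcal L$ have rank at most $K$ and $Y_{11}\ne0$. We construct a solution of the equations. Over $\mathbb K$, the matrix $H$ has rank at most $K$, so its $K+1$ rows are dependent. Let the coefficients of a dependence be those of a nonzero polynomial $f\in\mathbb K[X]$ of degree at most $K$.

For each $\xi$, define a $\overline{\mathbb K}$-linear functional on polynomials of degree at most $K+S$ by $\Lambda_\xi(X^j)=\mu_j(\xi)$. The dependence says that $\Lambda_\xi(fX^j)=0$ for $0\le j\le S$. In particular, $\Lambda_\xi$ vanishes on every multiple of $f$ of degree at most $S$. By (3),
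$$\Lambda_\xi(G)^P=\Lambda_\xi(G^P)\qquad\text{whenever }P\deg G\le S.\tag{4}$$

We claim that
$$\Lambda_\xi(G)=0\quad\text{if }\deg G\le PK\text{ and }G\text{ vanishes at every root of }f\text{ in }\overline{\mathbb K}.\tag{5}$$
Indeed, let $R$ be the least power of $P$ with $R\ge K$. Each root of $f$ has multiplicity at most $R$, so $f$ divides $G^R$. Also $\deg G^R\le P^2K^2=S$. Iterating (4) gives $\Lambda_\xi(G)^R=\Lambda_\xi(G^R)=0$.

Since $\Lambda_1(1)=Y_{11}\ne0$, statement (5) shows that $f$ has a root. The Lagrange polynomials $\pi_\lambda$ of its distinct roots have degree less than $K$ and sum to one. Choose a root $\lambda$ with $\Lambda_1(\pi_\lambda)\ne0$, and set
$$\nu(\xi)=\Lambda_\xi(\pi_\lambda).$$
Apply (5) to $\pi_\lambda^P-\pi_\lambda$. Together with (4), this gives $\nu(\xi)^P=\nu(\xi)$, so $\nu$ takes values in $\mathbb F$. Next apply (5) to $(X-\lambda)\pi_\lambda$. Together with (2), this gives
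$$\sum_a\theta_a\,\nu(z_a\xi)=\lambda\,\nu(\xi)\qquad(\deg\xi\le1).\tag{6}$$

Put $z_a^*=\nu(z_a)/\nu(1)\in\mathbb F$. Taking $\xi=1$ in (6) yields $\lambda=\sum_a\theta_az_a^*$. Taking $\xi=z_b$ and comparing coordinates in the basis $(\theta_a)$ yields $\nu(z_az_b)=\nu(1)z_a^*z_b^*$. Thus $\nu/\nu(1)$ is evaluation at $\boldsymbol z^*$. By (1), $\nu(h)=0$ for every equation $h$, so $\boldsymbol z^*$ is a solution. ∎

### B.2 Matrices orthogonal to two families of forms

**Lemma 7 (Two-families bound).** *Let $\mathbf A=(A_1,\dots,A_t)$ and $\mathbf B=(B_1,\dots,B_t)$ be tuples of $n_0\times n_0$ matrices of independent indeterminates. Let $U(\mathbf A)$ and $W(\mathbf B)$ be polynomial matrices over $\mathbb F$ of sizes $n_0\times K$ and $K\times n_0$. Suppose that $Z=U(\mathbf A)W(\mathbf B)$ is nonzero and that $\langle A_i,Z\rangle=\langle B_i,Z\rangle=0$ identically for every $i$. Then $K\ge2^t$.*

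*Proof.* Choose a matrix unit $E$ for which $\phi(\mathbf A,\mathbf B)=\langle E,Z\rangle$ is a nonzero polynomial. By hypothesis, $\phi$ vanishes under any substitution in which $B_i-A_i=E$ for some $i$.

Take new matrices of indeterminates $X_i^0,X_i^1$ for $i\in[t]$. For $\sigma,\tau\in\{0,1\}^t$, put
$$A_i^\sigma=X_i^{\sigma_i},\qquad B_i^\tau=X_i^{1-\tau_i}+E .$$
If $\sigma_i\ne\tau_i$ for some $i$, then $B_i^\tau-A_i^\sigma=E$, and hence $\phi(\mathbf A^\sigma,\mathbf B^\tau)=0$. If $\sigma=\tau$, the substitution is an invertible affine change of variables, and hence $\phi(\mathbf A^\sigma,\mathbf B^\sigma)\ne0$.

The matrix $[\phi(\mathbf A^\sigma,\mathbf B^\tau)]_{\sigma,\tau}$ therefore has rank $2^t$ over the field of rational functions. Each entry is a fixed row of $U(\mathbf A^\sigma)$ times a fixed column of $W(\mathbf B^\tau)$, so this rank is at most $K$. ∎

## C Proof of Theorem 4

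Take $\mathcal L$ from Lemma 6, padded with zeros so that its matrices have size $n_0\times n_0$. Set
$$t=\lfloor\log_2K\rfloor+1,\qquad \rho=Kn_0,\qquad s=2\rho^2+\rho+t+n+1,\qquad I=\{0,\dots,P-1\}^t .$$
Since $P$ is fixed, $|I|=P^t$ is polynomial in $K$.

Let $(\omega_a)_{a\le s}$ and $(\omega'_b)_{b\le s+1}$ be bases of $\mathbb F_{P^s}$ and $\mathbb F_{P^{s+1}}$. The two degrees are coprime, so the products $\omega_a\omega_b'$ are linearly independent over $\mathbb F$ in the compositum. Choose $n_0\times n_0$ matrices $A_1,\dots,A_t$ over $\mathbb F_{P^s}$ and $B_1,\dots,B_t$ over $\mathbb F_{P^{s+1}}$, uniformly and independently.

**Construction.** Consider block matrices $T=(T_{u,v})$ with blocks $T_{u,v}\in\mathcal L$, where $u\in I\times[s]$ and $v\in I\times[s+1]$. For $\alpha,\beta\in I$, write
$$T_{\alpha,v}=\sum_a\omega_aT_{(\alpha,a),v},\qquad T_{u,\beta}=\sum_b\omega'_bT_{u,(\beta,b)} .$$
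For all $i,\alpha,v$, impose
$$\langle A_i,T_{\alpha,v}\rangle=
\begin{cases}
(T_{\alpha+\boldsymbol e_i,v})_{11}&\text{if }\alpha_i<P-1,\\[2pt]
\langle A_i^{(P)},T_{\alpha-(P-1)\boldsymbol e_i,v}\rangle&\text{if }\alpha_i=P-1.
\end{cases}\tag{7}$$
For all $i,\beta,u$, impose the same conditions on $T_{u,\beta}$, with $B_i$ in place of $A_i$ and the shifts applied to $\beta$. These polynomially many $\mathbb F$-linear conditions define $\mathcal M$. Zero rows can be appended to make its matrices square.

**Completeness.** Let $Y\in\mathcal L$ have rank one and $Y_{11}=1$. Let $c_{(\alpha,a)}$ be the $a$-th coordinate of $\prod_i\langle A_i,Y\rangle^{\alpha_i}$. Define $c'_{(\beta,b)}$ in the same way from the $B_i$, and set $T_{u,v}=c_uc'_vY$.

This block matrix has rank one and top-left entry one, so it has the required form $\boldsymbol p\boldsymbol q^\top$. The first case of (7) holds because $Y_{11}=1$. The second holds because the entries of $Y$ lie in $\mathbb F$, which gives $\langle A_i,Y\rangle^P=\langle A_i^{(P)},Y\rangle$. The conditions involving $B_i$ hold for the same reasons.

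**Soundness.** Suppose that the formula is unsatisfiable, and let $T\in\mathcal M$ have rank at most $K$. We show that $T=0$, outside an event of probability at most $2^{-n}$ that does not depend on $T$.

Every block has rank at most $K$, so Lemma 6 gives $(T_{u,v})_{11}=0$ for all $u,v$. Factor $T_{u,v}=U_uW_v$ with $U_u\in\mathbb F^{n_0\times K}$ and $W_v\in\mathbb F^{K\times n_0}$. Let $\mathcal U$ and $\mathcal W$ be the $\mathbb F$-spans of the $U_u$ and the $W_v$, and put
$$U_\alpha=\sum_a\omega_aU_{(\alpha,a)},\qquad W_\beta=\sum_b\omega'_bW_{(\beta,b)} .$$
By (7), the family $(U_\alpha)$ satisfies, for all $i,\alpha$ and all $W\in\mathcal W$,
$$\langle A_i,U_\alpha W\rangle=
\begin{cases}
0&\text{if }\alpha_i<P-1,\\[2pt]
\langle A_i^{(P)},U_{\alpha-(P-1)\boldsymbol e_i}W\rangle&\text{if }\alpha_i=P-1.
\end{cases}\tag{8}$$

Regard (8) as a homogeneous linear system in unknowns $U_\alpha$ that range over scalar extensions of $\mathcal U$. Call it the *left system* of $(\mathcal U,\mathcal W)$. It has at most $\rho P^t$ scalar unknowns. Its coefficients are polynomials over $\mathbb F$, of degree at most $P$, in the entries of $\mathbf A$. The family $(W_\beta)$ satisfies the analogous *right system*, whose coefficients depend on $\mathbf B$.

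*Step 1: polynomial solutions.* Fix any pair $(\mathcal U,\mathcal W)$, and treat $\mathbf A,\mathbf B$ as indeterminates. Let $(U_\alpha(\mathbf A))$ and $(W_\beta(\mathbf B))$ be polynomial solutions of the left and right systems. We claim that
$$U_\alpha(\mathbf A)W_\beta(\mathbf B)=0\qquad\text{for all }\alpha,\beta.\tag{9}$$

If not, choose a nonzero product $Z=U_\alpha(\mathbf A)W_\beta(\mathbf B)$ with $\sum_i(\alpha_i+\beta_i)$ minimal. Equation (8) is linear in $W$, so it applies to $W=W_\beta(\mathbf B)$. Its right side is zero in both cases, in the second by minimality. Thus $\langle A_i,Z\rangle=0$ for all $i$, and likewise $\langle B_i,Z\rangle=0$. Lemma 7 gives $K\ge2^t$, contrary to the choice of $t$.

*Step 2: specialization.* For each pair $(\mathcal U,\mathcal W)$ and each of its two systems, fix a nonzero minor of largest order in the symbolic coefficient matrix. Use the constant $1$ if that matrix is zero. This minor has degree at most $\rho P^{t+1}$.

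Cramer's rule gives one polynomial solution for each non-pivot column. That solution has the minor as its entry in that column, and zero in the other non-pivot columns. Wherever the minor does not vanish, the system keeps its symbolic rank, and these solutions specialize to a basis of its solution space.

There are at most $P^{2\rho^2}$ pairs $(\mathcal U,\mathcal W)$. By the Schwartz–Zippel lemma and a union bound, the probability that any chosen minor vanishes at the sampled matrices is at most
$$P^{2\rho^2}\cdot2\rho P^{t+1}\cdot P^{-s}\le2^{-n}.$$

Suppose that none vanishes. Then the families obtained from $T$ are linear combinations of specialized polynomial solutions. By (9) and bilinearity,
$$0=U_\alpha W_\beta=\sum_{a,b}\omega_a\omega'_b\,T_{(\alpha,a),(\beta,b)}\qquad\text{for all }\alpha,\beta .$$
The independence of the products $\omega_a\omega'_b$ gives $T=0$. ∎

## D From the rank gap to labelled examples

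**Lemma 8 (Level sets).** *Let $P$ be odd, and let $k\in\{1,2,3\}$ be as specified in Theorem 1. For some $\kappa\in\{1,2\}$, there is a width-$k$ network $F$ on $\mathbb F^\kappa$ with two distinct values $y^{(0)},y^{(1)}$, each attained at $\kappa+1$ affinely independent points.*

*Proof.* If $g$ has two values that are each attained at least twice, take $\kappa=1$ and $F=g$.

For the ReLU, $g(-1)=g(0)\ne g(1)$. Take $F(s,t)=g(s)+g(t)$, with the point sets $\{(0,0),(-1,0),(0,-1)\}$ and $\{(1,0),(1,-1),(0,1)\}$.

For general $g$, consider $g(s)+g(t)+g(r)$ on a plane $s+t+r=c$, parametrized by $(s,t)$. The permutations of a nonconstant triple affinely span its plane, because their differences include nonzero multiples of every $\boldsymbol e_i-\boldsymbol e_j$. It therefore suffices to find two nonconstant triples with the same sum and different values.

Suppose that there are none. Comparing $(s,t,r)$ with $(s+t,0,r)$ for some $r\notin\{0,s\}$ gives $g(s)+g(t)=g(s+t)+g(0)$ for all $s,t$. Then $g-g(0)$ is a homomorphism from a finite group to $\mathbb R$, so $g$ is constant. This contradicts admissibility. ∎

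For $P=2$, set $k=4$ and $y^{(\ell)}=(-1)^\ell$.

**Lemma 9 (Hard distributions).** *A randomized polynomial-time reduction maps a 3SAT formula of size $n$ to polynomial-time samplers for distributions $\mathcal D_0,\mathcal D_1$ on $\mathbb F^D$, with $n\le D\le\operatorname{poly}(n)$. Each sampler uses a seed that is a uniform vector over $\mathbb F$, and includes that seed among its output coordinates. Moreover:*

1. *If the formula is satisfiable, a single width-$k$ network equals $y^{(\ell)}$ on the support of $\mathcal D_\ell$ for both $\ell$.*
2. *Otherwise, with probability at least $1-2^{-n}$, both distributions are $2^{-n}$-biased.*

*Proof.* Put $d=P-1$ and $K=4^dn+2d$. Take $\mathcal M\subseteq\mathbb F^{n_1\times n_1}$ from Theorem 4, where $n_1\ge n$.

Consider the multilinear forms $L(\boldsymbol u_1,\dots,\boldsymbol u_d;\boldsymbol v_1,\dots,\boldsymbol v_d)$ on $\mathbb F^{n_1}$ with two properties. They are symmetric within each group of $d$ arguments, and fixing all but one argument in each group always leaves a matrix in $\mathcal M$. These are linear conditions on $n_1^{2d}$ coefficients, so a basis $L_1,\dots,L_m$ of such forms can be computed in polynomial time. Write $L[\boldsymbol u,\boldsymbol v]=L(\boldsymbol u,\dots,\boldsymbol u;\boldsymbol v,\dots,\boldsymbol v)$, and define
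$$\Phi(\boldsymbol u,\boldsymbol v)=(L_j[\boldsymbol u,\boldsymbol v])_{j\le m},\qquad \boldsymbol o=\Phi(\boldsymbol e_1,\boldsymbol e_1).$$

*Samplers.* Draw $\boldsymbol u,\boldsymbol v,\boldsymbol v'\in\mathbb F^{n_1}$ uniformly. If $P=2$, the sampler for $\mathcal D_\ell$ outputs
$$\boldsymbol x=(\boldsymbol u,\boldsymbol v,\boldsymbol v',\Phi(\boldsymbol u,\boldsymbol v)+\ell\boldsymbol o).$$
If $P$ is odd, let $\boldsymbol s_0,\dots,\boldsymbol s_\kappa$ be the points of Lemma 8 for the label $y^{(\ell)}$. Put
$$\boldsymbol z_1=\Phi(\boldsymbol u,\boldsymbol v),\qquad \boldsymbol z_2=\Phi(\boldsymbol e_1,\boldsymbol v')-\Phi(\boldsymbol u,\boldsymbol v'),\qquad X=\boldsymbol s_0\boldsymbol o^\top+\sum_{i=1}^{\kappa}(\boldsymbol s_i-\boldsymbol s_0)\boldsymbol z_i^\top ,$$
and output $\boldsymbol x=(\boldsymbol u,\boldsymbol v,\boldsymbol v',X)$.

*Satisfiable formulas.* Let $\boldsymbol p\boldsymbol q^\top\in\mathcal M$ with $p_1=q_1=1$. The form $\prod_i(\boldsymbol p^\top\boldsymbol u_i)(\boldsymbol q^\top\boldsymbol v_i)$ has both required properties. Hence some $\boldsymbol a\in\mathbb F^m$ satisfies
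$$\boldsymbol a^\top\Phi(\boldsymbol u,\boldsymbol v)=(\boldsymbol p^\top\boldsymbol u)^{P-1}(\boldsymbol q^\top\boldsymbol v)^{P-1}\in\{0,1\},\qquad \boldsymbol a^\top\boldsymbol o=1 .$$
For odd $P$, the pair $(\boldsymbol a^\top\boldsymbol z_1,\boldsymbol a^\top\boldsymbol z_2)$ is therefore $(0,0)$, $(1,0)$ or $(0,1)$. It follows that $X\boldsymbol a\in\{\boldsymbol s_0,\dots,\boldsymbol s_\kappa\}$, and the width-$k$ network $\boldsymbol x\mapsto F(X\boldsymbol a)$ computes the label.

For $P=2$, put $s=\boldsymbol p^\top\boldsymbol u$ and $t=\boldsymbol q^\top\boldsymbol v$, and let $r$ be the inner product of $\boldsymbol a$ with the last block of $\boldsymbol x$. Then
$$(-1)^\ell=(-1)^{r+st}=\tfrac12\bigl[(-1)^r+(-1)^{r+s}+(-1)^{r+t}-(-1)^{r+s+t}\bigr].$$
This is a network of width four, since $g$ is a nonzero multiple of the parity character.

*Unsatisfiable formulas.* Assume that every nonzero matrix in $\mathcal M$ has rank greater than $K$. Consider a nonzero linear form in $\boldsymbol x$. If it involves only the seed, its character has mean zero.

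Otherwise, it involves $\Phi(\boldsymbol u,\boldsymbol v)$ or $\Phi(\boldsymbol u,\boldsymbol v')$ with a nonzero coefficient vector. For odd $P$, this follows because the vectors $\boldsymbol s_i-\boldsymbol s_0$ form a basis of $\mathbb F^\kappa$. Condition on the other one of $\boldsymbol v,\boldsymbol v'$, and call the remaining one $\boldsymbol v$. The linear form becomes
$$\phi(\boldsymbol u,\boldsymbol v)=L[\boldsymbol u,\boldsymbol v]+\psi_1(\boldsymbol u)+\psi_2(\boldsymbol v),$$
where $L$ is a nonzero combination of the $L_j$ and $\psi_1,\psi_2$ are some functions.

The Cauchy–Schwarz inequality gives
$$|\mathbb E\,\mathrm e(\phi)|^2\le\mathbb E\,\mathrm e\bigl(\phi(\boldsymbol u+\boldsymbol u_1,\boldsymbol v)-\phi(\boldsymbol u,\boldsymbol v)\bigr)$$
for an independent uniform $\boldsymbol u_1$. Perform this Weyl differencing $d$ times in $\boldsymbol u$ and $d$ times in $\boldsymbol v$. It removes $\psi_1$ and $\psi_2$, and leaves $(d!)^2$ times the multilinear form. Since $((P-1)!)^2=1$ in $\mathbb F$,
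$$|\mathbb E\,\mathrm e(\phi)|^{4^d}\le\mathbb E\,\mathrm e\bigl(L(\boldsymbol u_1,\dots,\boldsymbol u_d;\boldsymbol v_1,\dots,\boldsymbol v_d)\bigr).$$

Reveal $d-1$ arguments of each group, one at a time. While the current form is nonzero, it has a nonzero matrix slice between the next argument and an unrevealed argument of the opposite group. That slice lies in $\mathcal M$, so its rank exceeds $K$. Revealing the next argument therefore makes the form zero with probability at most $P^{-K}$.

If the form survives all $2d-2$ steps, what remains is a nonzero matrix of $\mathcal M$, whose character has mean $P^{-\operatorname{rank}}\le P^{-K}$. The right side above is thus at most $2dP^{-K}\le2^{-4^dn}$. Hence $|\mathbb E\,\mathrm e(\phi)|\le2^{-n}$. ∎

## E Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Draw $M/2$ independent points from each $\mathcal D_\ell$ of Lemma 9, and label them $y^{(\ell)}$. The seeds have at least $n$ digits, so the inputs are distinct with probability $1-o(1)$. Part 1 follows directly from the lemma.

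For part 2, assume that both distributions are $\delta$-biased, where $\delta=2^{-n}$. For large $n$ we have $\delta\le1/(4M)$. Let $\bar y$ be the mean label, and put $s_0=Pc_0M/(D\log^2M)$. A ridge sum with $N$ terms in the stated range has an expansion
$$h-\bar y=\sum_{\boldsymbol\xi}c_{\boldsymbol\xi}\chi_{\boldsymbol\xi}$$
with at most $PN\le s_0\le M$ nonzero coefficients.

*Correlation with the labels.* For each $\boldsymbol\xi$, the average $\frac1M\sum_m(y_m-\bar y)\chi_{\boldsymbol\xi}(\boldsymbol x_m)$ has expectation of modulus at most $\delta\sqrt V$. For $\boldsymbol\xi=0$ it is exactly zero. Hoeffding's inequality and a union bound over the $P^D$ frequencies show that, with probability $1-o(1)$, all these averages have modulus at most $C_1\sqrt{VD/M}$. Consequently,
$$\Bigl|\frac1M\sum_m(y_m-\bar y)(h(\boldsymbol x_m)-\bar y)\Bigr|\le C_1\sqrt{\frac{VPND}{M}}\,\|\boldsymbol c\|_2 .\tag{10}$$

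*Norm on the sample.* Apply Lemma 5 with $Q=P^D$, a small constant $\epsilon_0\le1/4$, and $\eta=1/(8s_0)$. Index the columns of $\Psi$ by frequencies, and its rows by seeds of $\mathcal D_0$ padded with unused digits. Each entry is the character evaluated at the sampler's output. If $\boldsymbol c$ has at most $s_0$ nonzero entries, then
$$Q^{-1}\|\Psi\boldsymbol c\|_2^2\ge\|\boldsymbol c\|_2^2-\delta\|\boldsymbol c\|_1^2\ge\tfrac34\|\boldsymbol c\|_2^2 .$$
Thus, with probability $1-o(1)$, a group of $M_0$ samples has mean square at least $(\frac9{16}-\frac18)\|\boldsymbol c\|_2^2\ge\frac14\|\boldsymbol c\|_2^2$ for all such $\boldsymbol c$.

If $c_0$ is small enough, then $M_0\le M/2$. Form $\lfloor M/(2M_0)\rfloor$ disjoint groups from the samples of $\mathcal D_0$. By Markov's inequality, at least half of the groups have the stated property with probability $1-o(1)$. Those groups contain at least $M/8$ points, so
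$$\frac1M\sum_m(h(\boldsymbol x_m)-\bar y)^2\ge\frac1{32}\|\boldsymbol c\|_2^2 .\tag{11}$$

Combining (10) and (11), and minimizing over $\|\boldsymbol c\|_2$, we obtain
$$J(h)\ge V-2C_1\sqrt{\frac{VPND}{M}}\,\|\boldsymbol c\|_2+\frac{\|\boldsymbol c\|_2^2}{32}\ge V\Bigl(1-32C_1^2P\,\frac{ND}M\Bigr).\qquad∎$$

*Proof of Corollary 2.* Choose $C>2/\epsilon$, so that $M^{1-\epsilon}=o(M/(D\log^2M))$. Run the algorithm, within its time bound, on the data of Theorem 1. Reject unless it outputs at most $M^{1-\epsilon}$ nodes.

Compute the least value of $J/V$ among ridge sums in the output directions. After the labels are rescaled to $0$ and $1$, this is a rational least-squares problem in the features $\mathbf 1\{\boldsymbol a_j^\top\boldsymbol x=s\}$. Accept if the value is at most $1-\epsilon$. A satisfiable formula is accepted with probability at least $2/3$, and an unsatisfiable one with probability $o(1)$. ∎

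## F Proof of Theorem 3

*Part 1.* Apply Lemma 9, and choose $c>0$ so that $D^c\le\sqrt n$ for large $n$. Give the learner examples $(\boldsymbol x,y^{(\ell)})$ with $\ell$ uniform and $\boldsymbol x\sim\mathcal D_\ell$, and stop it after $2^{D^c}$ steps.

Quantum examples can also be supplied, to error $2^{-n}$ in polynomial time. Prepare a uniform superposition over $\ell$ and the seed, and compute the remaining coordinates reversibly. The seed is part of $\boldsymbol x$, so no extra register remains.

Let $\Xi$ consist of zero and all multiples of the output directions, and put $s=|\Xi|\le2^{O(\sqrt n)}$. Let $\delta'$ be the maximum of $|\mathbb E_{\mathcal D_\ell}\chi_{\boldsymbol\xi}|$ over both $\ell$ and all nonzero $\boldsymbol\xi\in\Xi-\Xi$, or zero if there is no such $\boldsymbol\xi$. Expand $h-\bar y$ as in Appendix E. If $\delta'\le1/(8s)$, the population risk is at least
$$V-2\delta'\sqrt{Vs}\,\|\boldsymbol c\|_2+(1-\delta's)\|\boldsymbol c\|_2^2\ \ge\ V\Bigl(1-\frac{\delta'^2s}{1-\delta's}\Bigr)>\frac V2 .$$

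On a satisfiable formula, a successful run therefore has $\delta'>1/(8s)$. On an unsatisfiable formula, $\delta'\le2^{-n}$ whatever the learner outputs, unless the reduction fails. We distinguish the cases by estimating each of the at most $2s^2$ expectations to within $1/(32s)$ from fresh samples. The total time is $2^{O(\sqrt n)}$.

*Part 2.* The target $f$ depends on $k$ linear forms and takes at most $P^k$ values. For each value $y$, the indicator $\mathbf 1\{f(\boldsymbol x)=y\}$ is a polynomial over $\mathbb F$ of degree at most $k(P-1)$. For each observed label $y$, Gaussian elimination therefore finds a polynomial $p_y$ of at most this degree with $p_y(\boldsymbol x_m)=\mathbf 1\{y_m=y\}$ for all $m$.

Each term of $p_y$ depends on at most $k(P-1)$ coordinates. Viewed as a function with values in $\{0,\dots,P-1\}$, it is a network of constant width. Summing the terms as integers gives a network $H_y$ of width $O(D^{k(P-1)})$ with $H_y\equiv p_y\pmod P$.

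The reconstruction formula in dimension one gives weights with $\mathbf 1\{s=1\}=\sum_{a,b\in\mathbb F}w_{a,b}\,g(as-b)$. Hence
$$h(\boldsymbol x)=\sum_y y\sum_{a,b\in\mathbb F}w_{a,b}\,g\bigl((aH_y(\boldsymbol x)-b)\bmod P\bigr)$$
is an interpolating two-hidden-layer network of the claimed size.

For a fixed target, the number of possible outputs is $2^{O(D^{k(P-1)})}$. By the Occam bound [20], $O(D^{k(P-1)}/\eta)$ examples ensure $\Pr[h\ne f]\le\eta$ with probability at least $2/3$. Since $\|h\|_\infty\le P^k\|f\|_\infty$, the population risk is $O(\eta\|f\|_\infty^2)$. ∎

## G Limitations

The lower bounds concern worst-case data. They do not rule out small efficiently found tickets for uniform inputs, or for data satisfying the decay condition of [2].

The prime $P$ is fixed, which covers the values $P=3$ and $P=7$ used in [1]. The exponents in the reductions depend on $P$ and have not been optimized. The reductions are randomized, with errors only on unsatisfiable formulas.

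All statements about networks concern squared loss in the modular model of [1, 2] and its two-hidden-layer extension in Section 2.1. We make no claim about networks whose preactivations use ordinary real arithmetic.
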